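# Rational stochastic languages: undecidability starts at three states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis and Esposito proved that no algorithm decides whether a multiplicity automaton over $\mathbb Q$ generates a probability distribution on words. We determine the exact number of states at which this begins. With at most two states, the problem is solvable in polynomial time. With three states it is $\Pi^0_1$-complete. This holds over ten letters, with a single negative parameter, and with the initial distribution as the only input. As consequences, every recursively enumerable family of automata generating stochastic languages misses a three-state stochastic language, and emptiness with a strict cut-point is undecidable for probabilistic acceptors with four states.

## 1 Introduction

An algorithm which infers a probability distribution over words needs a finite representation for its hypotheses. Probabilistic automata (PA) are the usual choice. Multiplicity automata (MA), whose parameters may be negative, describe more distributions and can be inferred by linear algebra [DEH06]. However, the series generated by an MA need not be a distribution, that is, a *stochastic language*. Denis and Esposito [DE06, Section 4.1] showed that this property is undecidable, and that no recursively enumerable set of MA generates exactly the stochastic languages which are rational over $\mathbb Q$. The total mass of a series is easy to compute, so the difficulty lies in its sign. One may hope that it disappears for small automata.

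The proof in [DE06] starts from the cut-point problem for probabilistic acceptors. That problem was shown undecidable with 9 states by Claus [Cla81] and, over two letters, with 46 states by Blondel and Canterini [BC03] and 25 states by Hirvensalo [Hir07]. Rote [Rot24] obtained 18 states over two letters and 7 states over four letters. With rational output values he needs only 6 states, which gives undecidability for six-state MA.

More recently, Quartz, Shevchenko, De Sterck and Liu [QSDL26] proved that mortality of $2\times2$ integer matrices is undecidable. Their result says that one cannot decide whether a two-state integer series $s$ over 5,798 letters has a zero. The series $2s^2-1$ has four states and is negative exactly at these zeros. This gives undecidability with four states, the best bound we can derive from the literature. The fourth state carries the constant $-1$. Without it the series is never negative.

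We prove that **three states suffice, and that this is optimal**. Our automaton has ten letters, and all its parameters are fixed except the initial distribution. It satisfies the normalization equations of a PA, and only one parameter, a termination weight, is negative (Theorem 1). The problem becomes polynomial with two states (Theorem 3), and it is polynomial when no parameter is negative. We also sharpen the non-enumerability theorem of [DE06] to three-state languages with full support (Theorem 2), and we lower the number of states for acceptors to four (Corollary 1).

The proof produces a product of two coordinates whose sign tells whether a word is a legal computation. We borrow two ideas from [QSDL26]. A homography can lengthen the period of a periodic expansion, and deleting a wrong digit can be made an irreparable error. In [QSDL26] errors are detected $p$-adically, which a sign cannot do, and the homographies carry out the instructions of a counter program. Here they guess a polynomial and then check a whole computation by reading its reciprocal. A uniform bound on the coefficients makes errors visible in $\mathbb R$. The finite control is encoded in a few constants, which keeps the alphabet small. The use of symmetric squares of matrices is classical in this subject (see [Cla81, Rot24]).

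Section 2 contains the notation. Reciprocals of polynomials are studied in Section 3, and the homographies in Section 4. The results on multiplicity automata are proved in Section 5.

## 2 Preliminaries

### 2.1 Stochastic languages and automata

An MA over $\Sigma$ with states $Q=\{1,\dots,n\}$ consists of a row $\iota\in\mathbb Q^n$, a column $\tau\in\mathbb Q^n$ and a morphism $\mu:\Sigma^*\to\mathbb Q^{n\times n}$. Its transition parameters are $\varphi(i,x,j)=\mu(x)[i,j]$. It generates the series $r(w)=\iota\mu(w)\tau$, and state $i$ generates $r_i(w)=(\mu(w)\tau)_i$.

A series is a *stochastic language* if it is nonnegative and has sum 1. In a PA all parameters are nonnegative, $\iota$ is a probability vector, and
$$\tau(i)+\sum_{x\in\Sigma,\ j\in Q}\varphi(i,x,j)=1\qquad(i\in Q).\tag{1}$$

We use two facts proved in [DE06, Sections 2.5 and 4.1]. Equivalence of MA over $\mathbb Q$ is decidable. One can decide in polynomial time whether $\sum_k r(\Sigma^k)$ converges to 1.

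### 2.2 Power series and homographies

We write $f_j$ for the coefficient of $T^j$ in $f\in\mathbb Z[[T]]$. The *order* of $f$ is the least $j$ with $f_j\ne0$, and is infinite if $f=0$.

A *binary polynomial* is a polynomial $v$ with coefficients in $\{0,1\}$ and $v_0=1$. Its reciprocal $\bar v=1/v$ belongs to $\mathbb Z[[T]]$, and $|\bar v_j|\le2^j$ by induction.

A *homography* over a field $F$ is a map $z\mapsto(az+b)/(cz+d)$ with $ad\ne bc$. It is a bijection of $F\cup\{\infty\}$.

### 2.3 Computations written on a line

Let $(E_e)_{e\in\mathbb N}$ be a standard enumeration of the recursively enumerable sets. The set $H=\{e: e\in E_e\}$ is $\Sigma^0_1$-complete. Let $\omega_e$ be the word $[1^e]$, where the brackets are tape symbols.

Fix a deterministic Turing machine $\mathcal M$ which runs forever and enumerates $H$. Its cells are numbered $0,1,2,\dots$. Cell 0 always holds a marker $\triangleright$, which appears nowhere else and from which the head never moves left. Initially the head is on cell 0 and the other cells hold the blank $\square$.

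Whenever $\mathcal M$ finds an element $e$ of $H$, it writes $1^e$ in an unused part of the tape and encloses it in brackets. It then moves away, waits, and erases the brackets. Brackets have no other use.

The *content* of a cell is its symbol, together with the state if the head is there. Let $\Delta$ be the set of contents and let $\star$ be the initial content of cell 0. Configurations are sequences over $\Delta$, and:

* if $\omega_e$ occurs in a configuration, then $e\in H$;
* if $e\in H$, then $\square\square\omega_e\square\square$ occurs at the same place in five consecutive configurations.

The next content of a cell is a function $\psi(x,y,z)$ of its content $y$ and the contents $x,z$ of its left and right neighbours. We choose $\psi:\Delta^3\to\Delta$ so that:

* $\psi(x,y,z)$ does not depend on $x$ when $y$ contains $\triangleright$;
* $\psi(x,y,z)=\psi(x,y,\square)$ when $z$ contains $\triangleright$;
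* $\psi(x,y,z)=y$ when none of $x,y,z$ carries the head.

For $m\ge2$, the *helix* of width $m$ is defined by $h_j=\square$ for $j<0$, $h_0=\star$, and
$$h_j=\psi(h_{j-m-1},h_{j-m},h_{j-m+1})\qquad(j\ge1).$$
Its *rows* are the words $h_{im}\cdots h_{im+m-1}$, for $i\ge0$.

**Lemma 1.** *If $\omega_e$ occurs in a helix, then $e\in H$. If $e\in H$, then $\square\square\omega_e\square\square$ occurs at the same place in five consecutive rows of some helix.*

*Proof.* Row 0 is $\star\square^{m-1}$. By the first two conditions on $\psi$, each row begins with the marker and produces the next row as if it were followed by a blank. So the rows are the first $m$ cells of the successive configurations, up to and including the first configuration in which the head has left these cells. After that the rows no longer change.

An occurrence of $\omega_e$ contains no marker, so it lies within a row. This proves the first claim. For the second, take $m$ large. ∎

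## 3 Reciprocals of binary polynomials

Let $P=1-T^n$. If $v=1/P+W$ and $W$ has large order, then $\bar v$ begins like $P-P^2W$. A finite automaton which reads $\bar v$ therefore sees combinations of coefficients of $W$ lying $n$ and $2n$ places apart. We use this to check a helix of arbitrary width.

### 3.1 Tiles and columns

A *tile* is either a pair formed by a content in $\Delta$ and a colour in $\{1,2,3,4\}$, or the empty tile $\varnothing$, which has content $\square$ and colour 0. The content of $\alpha$ is written $\hat\alpha$. Colours succeed one another according to
$$0\to1\to2\to3\to4\to2.$$

A tile $\beta$ *follows* $\alpha$ if its colour is the successor of that of $\alpha$. The pair $(\alpha,\beta)$ is *admissible* if $\beta$ follows $\alpha$ or $\alpha=\beta=\varnothing$. A *column* is a triple $(\alpha,\beta,\gamma)$ such that $(\alpha,\beta)$ is admissible and $\gamma$ follows $\beta$. The nonempty tiles of a column have distinct colours.

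Put $\kappa=20|\Delta|+1$. Give each nonempty tile a code $\langle\alpha\rangle\in\{0,1\}^\kappa$ whose support consists of five consecutive places. Choose these supports pairwise disjoint and avoiding the last place. Put $\langle\varnothing\rangle=0$. The *block* of a column is
$$2\langle\beta\rangle-\langle\alpha\rangle-\langle\gamma\rangle\in\{-1,0,2\}^\kappa.$$
It determines the column: the entries 2 give $\beta$, and the colours distinguish $\alpha$ from $\gamma$.

**Lemma 2.** *Let $(\alpha,\beta,\gamma)$ be a column, let $(\alpha',\beta')$ be admissible, and let $V\in\{0,1\}^\kappa$ satisfy*
$$V-2\langle\beta'\rangle+\langle\alpha'\rangle=\langle\gamma\rangle-2\langle\beta\rangle+\langle\alpha\rangle.$$
*Then $\alpha'=\alpha$, $\beta'=\beta$ and $V=\langle\gamma\rangle$.*

*Proof.* The left side is negative exactly on the support of $\langle\beta'\rangle$, and the right side exactly on that of $\langle\beta\rangle$. Hence $\beta'=\beta$ and $V+\langle\alpha'\rangle=\langle\gamma\rangle+\langle\alpha\rangle$.

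If $\alpha'\ne\varnothing$, then $\alpha'\in\{\alpha,\gamma\}$. Since $(\alpha',\beta,\gamma)$ is a column, $\alpha'\ne\gamma$. If $\alpha'=\varnothing$, then $\beta$ has colour 0 or 1, which forces $\alpha=\varnothing$. In both cases $\alpha'=\alpha$, and so $V=\langle\gamma\rangle$. ∎

### 3.2 An automaton which reads reciprocals

We define a partial deterministic finite automaton $\mathcal R$ over the digits $\{-1,0,2\}$. It cuts its input into blocks of length $\kappa$. It first requires a *header*, made of:

1. one or more blocks $0^\kappa$;
2. the block $0^{\kappa-1}(-1)$;
3. any number of blocks $0^\kappa$;
4. the block of the column $(\varnothing,\varnothing,(\star,1))$, called the *seed*.

After the header it reads only blocks of columns. It keeps a memory $(x,y,z)\in\Delta^3$, initially $(\square,\square,\square)$. The block of $(\alpha,\beta,\gamma)$ is allowed if $z=\psi(x,y,\hat\beta)$, and the memory then becomes $(y,\hat\beta,\hat\gamma)$.

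A state of $\mathcal R$ records the stage of the header or the memory, the part of the current block already read, and the last digit read. A transition exists when the digits read so far can be completed to an allowed block. Thus no transition is a loop, and all transitions entering a state have the same label.

Let $\pi_e$ be the following path of $\mathcal R$. It starts between two blocks, with memory $(\square,\square,\square)$ and last digit 0. For each letter $y$ of $\omega_e\square\square$ it reads the block of $((y,2),(y,3),(y,4))$. These blocks are allowed because no head is involved.

The next lemma shows that $\mathcal R$ stops almost as soon as the terms quadratic in $W$ appear.

**Lemma 3.** *Let $v$ be a binary polynomial such that $\mathcal R$ can read $\bar v_1\cdots\bar v_i$, where $i\ge0$. Put $P=1$ if these digits all vanish. Otherwise put $P=1-T^n$, where $\bar v_n$ is the first nonzero one. Let $N$ be the order of $\bar v-P$. Then $i\le2N+3$, and*
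$$|\bar v_j|\le4+32\cdot2^{j-i}\qquad\text{for all }j\ge0.$$

*Proof.* We may assume that $N$ is finite. We have
$$\bar v=2P-P^2v+(\bar v-P)^2v.\tag{2}$$
The coefficients of $P^2v$ lie between $-2$ and $2$.

Suppose that $i\ge2N+4$. The form of the header gives $N>n>4$ and $\bar v_N=\dots=\bar v_{N+4}=-1$. Also $v\equiv1\pmod{T^5}$. So the coefficient of $T^{2N+4}$ in $(\bar v-P)^2v$ is 5. By (2), $\bar v_{2N+4}\ge3$, a digit which $\mathcal R$ cannot read. Hence $i\le2N+3$.

The last term of (2) equals $(1-Pv)^2\bar v$. The polynomial $1-Pv$ has order $N$ and coefficients in $\{-1,0,1\}$. So this term has order $2N$, and its coefficient of degree $2N+l$ is bounded in absolute value by
$$\sum_{k=0}^l(k+1)2^{l-k}\le4\cdot2^l.$$
Therefore $|\bar v_j|\le4+4\cdot2^{j-2N}\le4+32\cdot2^{j-i}$. ∎

**Proposition 1.** *We have $e\in H$ if and only if, for some binary polynomial $v$ and some $i$, the automaton $\mathcal R$ reads $\bar v_1\cdots\bar v_i$ along a path which ends with $\pi_e$.*

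*Proof.* Suppose that such $v$ and $i$ exist. The header has been read, so in Lemma 3 we have $n=m\kappa$ with $m\ge2$. Number the blocks so that the seed is block 0 and the last one is block $\ell$. For $0\le j\le\ell$, let $(\alpha_j,\beta_j,\gamma_j)$ be the column of block $j$. Put $\gamma_j=\varnothing$ for $j<0$.

The series $W=v-1/P$ has order $N$, and position $N$ lies in the seed. Let $V_j$ be the vector of coefficients of $W$ on block $j$, with $V_j=0$ for $j<0$. By (2),
$$\bar v\equiv P-P^2W\pmod{T^{2N}}.$$
Since $i\le2N+3$, all blocks except possibly the last lie below position $2N$. Hence
$$V_j-2V_{j-m}+V_{j-2m}=\langle\gamma_j\rangle-2\langle\beta_j\rangle+\langle\alpha_j\rangle\qquad(0\le j<\ell).\tag{3}$$

We show by induction that, for $0\le j<\ell$,
$$\alpha_j=\gamma_{j-2m},\qquad\beta_j=\gamma_{j-m},\qquad V_j=\langle\gamma_j\rangle.$$
By the induction hypothesis, $V_{j-2m}$ and $V_{j-m}$ are the codes of the admissible pair $(\gamma_{j-2m},\gamma_{j-m})$. The last entry of $V_j$ is 0 by (3). Its other entries are coefficients of $v$, since $1/P$ is supported on multiples of $\kappa$. So $V_j\in\{0,1\}^\kappa$, and Lemma 2 applies.

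For $1\le j\le\ell-2$, the test which $\mathcal R$ makes on block $j+1$ now gives
$$\hat\gamma_j=\psi(\hat\beta_{j-1},\hat\beta_j,\hat\beta_{j+1})=\psi(\hat\gamma_{j-m-1},\hat\gamma_{j-m},\hat\gamma_{j-m+1}).$$
Thus $\hat\gamma_0\cdots\hat\gamma_{\ell-2}=h_0\cdots h_{\ell-2}$, where $h$ is the helix of width $m$. This word ends with $\omega_e$, so $e\in H$ by Lemma 1.

Conversely, let $e\in H$ and take the helix given by Lemma 1, of width $m$. Colour its rows $1,2,3,4,2,3,4,\dots$. This gives tiles $\gamma_j$ for $j\ge0$, and we put $\gamma_j=\varnothing$ for $j<0$. Among the five rows of the lemma, three consecutive ones have colours 2, 3, 4. Let $\ell$ be the index at which $\square\square\omega_e\square\square$ ends in the third of these.

Put $P=1-T^{m\kappa}$, choose $b\ge\max(m,\ell+1)$, and put $i=(b+\ell+1)\kappa$. Let $W$ be the polynomial with $W_0=0$ whose next coefficients form $b$ zero blocks followed by $\langle\gamma_0\rangle,\dots,\langle\gamma_\ell\rangle$. Let $v$ be the truncation of $1/P+W$ at degree $i$. It is binary because the two supports are disjoint. As $W^2$ has order greater than $i$,
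$$\bar v\equiv\frac{P}{1+PW}\equiv P-P^2W\pmod{T^{i+1}}.$$
So $\bar v_1\cdots\bar v_i$ is a header followed by the blocks of the columns $(\gamma_{j-2m},\gamma_{j-m},\gamma_j)$, for $1\le j\le\ell$. All tests succeed by the definition of the helix. The two blanks before $\omega_e$ set the memory to $(\square,\square,\square)$, so the path ends with $\pi_e$. ∎

## 4 A system of ten homographies

### 4.1 Definition

We first store the transitions of $\mathcal R$ in the exponents of a Laurent polynomial, using the standard device of a Sidon set.

Number the states $1,\dots,k$, with 1 initial. Let $\mathcal E$ consist of the pairs $(s,s')$ joined by a transition, together with all pairs $(s,0)$ for $1\le s\le k$. Put $p(s)=3^s-1$ for $0\le s\le k$, and let $K=4\cdot3^k$ and $U=T^K$. Define
$$G=\sum_{(s,s')\in\mathcal E}T^{p(s')-p(s)},\qquad G_d=\sum_{s\text{ entered by the digit }d}T^{p(s)}\quad(d=-1,0,2).$$

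**Lemma 4.** *For every state $s$, the coefficients of $T^{p(s)}G$ are 0 or 1, and its exponents lie strictly between $-K/2$ and $K/2$. For $0\le s'\le k$, it contains $T^{p(s')}$ if and only if $(s,s')\in\mathcal E$.*

*Proof.* By uniqueness of expansions in base 3, the sum $p(s_1)+p(s_2)$ determines the multiset $\{s_1,s_2\}$. So a nonzero difference $p(s')-p(s)$ determines the pair $(s,s')$. No pair in $\mathcal E$ has difference zero, since $\mathcal R$ has no loop. The bound on the exponents follows from $0\le p(s)<3^k$. ∎

Define an affine map over $\mathbb Q(T)$ by
$$\Lambda(f)=10(f-1)+\frac{3U}{1-U}+UT^{p(1)}G.$$
The alphabet $\Sigma$ consists of the ten letters below. Each letter $x$ has a *digit* $d(x)$ and a homography $g_x$ over $\mathbb Q(T)$. In the table, $X=1-7/f$ and $Y=\Lambda^{-1}(f)$.

| letter $x$ | $d(x)$ | $g_x(f)$ |
|---|---|---|
| $a_0$ | $0$ | $f/T$ |
| $a_1$ | $1$ | $(f-1)/T$ |
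| $a_2$ | $2$ | $(f-2+UG)/T$ |
| $b_d$, for $d=-1,0,2$ | $10d+4$ | $(f-10d-4+G_d)/T$ |
| $\uparrow$ | $7$ | $7X/\big(T(1-UX)\big)$ |
| $\downarrow$ | $7$ | $\Lambda(X/U)$ |
| $c_\delta$, for $\delta=0,1$ | $-10$ | $\Lambda\big(Y/(U(1+\delta Y))\big)$ |

*Runs* and their *values* are defined inductively. The empty word is a run, with value $7/(1-U)$. If $w$ is a run whose value $f$ is a power series with constant term $d(x)$, then $wx$ is a run, with value $g_x(f)$.

### 4.2 Description of the runs

**Proposition 2.**

1. *The value $f$ of any run belongs to $\mathbb Z[[T]]$ and satisfies $|f_l|\le2000\cdot2^l$ for all $l$.*
2. *From $e$ one can compute a nonempty word $u_e$ such that $e\in H$ if and only if some run ends with $u_e$.*

*Proof.* A run passes through at most three phases.

*First phase: choosing a length.* The values have the form $7T^j/(1-U^m)$, with $j\ge0$ and $m\ge1$. If $j>0$, only $a_0$ applies, and it decreases $j$. If $j=0$, then $X=U^m$ and two letters apply. The letter $\uparrow$ gives $7T^{Km-1}/(1-U^{m+1})$. The letter $\downarrow$ gives $\Lambda(U^{m-1})$ and ends the phase. Every $m\ge1$ can be reached.

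*Second phase: writing a polynomial.* The values have the form $\Lambda(U^j/v(U))$, where $v$ is binary and $v-1$ has order greater than $j$. If $j>0$, the constant term is $-10$, so only $c_0$ and $c_1$ apply. The letter $c_\delta$ gives
$$\Lambda\left(\frac{U^{j-1}}{v(U)+\delta U^j}\right).$$
The phase ends when $j=0$, with the value $\Lambda(\bar v(U))$. Every binary polynomial $v$ can be obtained. Claim 1 holds in the first two phases, since $|\bar v_l|\le2^l$.

*Third phase: reading the reciprocal.* After $n$ letters of this phase we multiply the value by $T^n$, so that coefficients keep their positions. With this convention, a letter $a_i$ or $b_d$ erases the coefficient at the current position $n$ and moves to position $n+1$. In addition, $a_2$ adds $T^nUG$ and $b_d$ adds $T^nG_d$.

For $j\ge1$, *zone* $j$ is the set of positions $Kj-K/2\le n<Kj+K/2$, and its *centre* is $Kj$. Suppose that $\mathcal R$ reads $\bar v_1\cdots\bar v_{j-1}$ and arrives in state $s$. We claim that the run has a unique continuation up to the start of zone $j$, where the series is
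$$U^jT^{p(s)}G+\sum_{l\ge j}(10\bar v_l+3)U^l.\tag{4}$$
For $j=1$ this holds after $K/2$ letters $a_0$.

Assume (4) and apply Lemma 4. The coefficients before the centre are 0 or 1, and they are erased by $a_0$ and $a_1$. The coefficient at the centre is $10\bar v_j+4$, because $(s,0)\in\mathcal E$. If $\bar v_j\notin\{-1,0,2\}$, no letter applies. Otherwise only $b_{\bar v_j}$ applies, and it adds $U^jG_{\bar v_j}$.

The remaining coefficients of the zone are then 0, 1 or 2. A coefficient 2 can occur only at a position $Kj+p(s')$. It occurs there exactly when $\mathcal R$ has a transition from $s$ to $s'$ labelled $\bar v_j$. There are two cases.

* If such a transition exists, it is unique. The letter $a_2$ is used once and adds $U^{j+1}T^{p(s')}G$. This gives (4) for $j+1$.
* If none exists, nothing is added to zone $j+1$. Its centre holds $10\bar v_{j+1}+3$. No letter has a digit congruent to 3 modulo 10, so the run cannot pass this position.

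This describes all runs. Suppose that $i$ transitions of $\mathcal R$ have been simulated so far. Then the current position is at most $K(i+2)$. The coefficient $l$ places further on is 0, 1 or 2, unless it lies at the centre of a zone $j\le i+2+l$. In that case Lemma 3 bounds its absolute value by
$$10|\bar v_j|+4\le44+1280\cdot2^l.$$
This proves claim 1.

The $K$ letters used in a zone which simulates a transition $(s,s')$ form a word $\chi(s,s')$ depending only on that transition. This word contains exactly one letter $b_d$, at the centre, and exactly one letter $a_2$. It determines the transition: the position of $a_2$ gives $s'$, and the digits then give $T^{p(s)}G$, hence $s$.

Let $u_e$ be the concatenation of the words $\chi(s,s')$ along $\pi_e$. In a run, letters $b_d$ occur only at centres of zones, so any occurrence of $u_e$ is aligned with the zones. Each of these zones contains $a_2$ and therefore simulates a transition. So some run ends with $u_e$ exactly when, for some binary $v$, the path of $\mathcal R$ on a prefix of $\bar v_1\bar v_2\cdots$ ends with $\pi_e$. Claim 2 follows from Proposition 1. ∎

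### 4.3 From power series to real numbers

The bound in Proposition 2 does not depend on the run. We can therefore replace $T$ by one small rational number which works for all runs.

**Proposition 3.** *There exist $\xi\in\mathbb Q^2$ and $2\times2$ matrices $C_x$, for $x\in\Sigma$, with positive rational entries and the following property. The product of the two coordinates of $C_{x_n}\cdots C_{x_1}\xi$ is negative if $x_1\cdots x_n$ is a run, and positive otherwise.*

*Proof.* Put $L=2001$. For the letters $a_i$ and $b_d$ we have $g_x^{-1}(z)=d(x)-B+Tz$, where $B\in\{0,UG,G_d\}$ is a polynomial without constant term. With $Z=\Lambda^{-1}(z)$, the other inverses are
$$g_\uparrow^{-1}(z)=\frac{7(7+TUz)}{7+TUz-Tz},\qquad g_\downarrow^{-1}(z)=\frac7{1-UZ},\qquad g_{c_\delta}^{-1}(z)=\Lambda\left(\frac{UZ}{1-\delta UZ}\right).$$
As a function of $(T,z)$, each $g_x^{-1}(z)$ is continuous near the segment $\{0\}\times[-L,L]$ and equals $d(x)$ on it.

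So we can choose a rational $t$ with $0<t<10^{-4}$ such that setting $T=t$ turns every $g_x$ into a homography $\tilde g_x$ over $\mathbb Q$ with
$$\tilde g_x^{-1}([-L,L])\subset\left(d(x)-\tfrac12,\ d(x)+\tfrac12\right)\subset(-L,L).\tag{5}$$

Let $f$ be the value of a run. It is a rational function, and by Proposition 2 it has no pole in $|T|<1/2$. Moreover,
$$|f(t)-f_0|\le\frac{4000\,t}{1-2t}<\frac12,$$
so $f(t)\in(-L,L)$. Let $x$ be a letter.

* If $f_0=d(x)$, then $f'=g_x(f)$ is the value of a run. Evaluating $f=g_x^{-1}(f')$ at $t$ gives $\tilde g_x(f(t))=f'(t)$.
* If $f_0\ne d(x)$, then $|f(t)-d(x)|>1/2$, since $f_0$ and $d(x)$ are integers. By (5), $\tilde g_x(f(t))\notin[-L,L]$.

By (5) again, every $\tilde g_x$ sends the points outside $(-L,L)$, including $\infty$, to points outside $[-L,L]$. Put $\zeta=7/(1-t^K)$. It follows that $\tilde g_{x_n}\circ\dots\circ\tilde g_{x_1}(\zeta)$ lies in $(-L,L)$ if $x_1\cdots x_n$ is a run, and outside $[-L,L]$ otherwise.

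Represent $z\in\mathbb R$ by the line spanned by $(z+L,z-L)$, and $\infty$ by the line spanned by $(1,1)$. The product of the coordinates is negative on $(-L,L)$ and positive outside $[-L,L]$. Let $C_x$ be a rational matrix inducing $\tilde g_x$ in these coordinates, and let $\xi=(\zeta+L,\zeta-L)^{\mathsf T}$.

Each $C_x$ maps every nonzero vector of the closed first quadrant to a vector whose coordinates have positive product. By connectedness, the images all lie in the open first quadrant or all lie in the open third quadrant. After replacing $C_x$ by $-C_x$ if necessary, its entries are positive. ∎

## 5 Multiplicity automata with few states

### 5.1 The problem is undecidable with three states

**Theorem 1.** *There exist a morphism $\mu:\Sigma^*\to\mathbb Q^{3\times3}$, with $|\Sigma|=10$, and a vector $\tau\in\mathbb Q^3$ with the following properties.*

1. *All transition parameters are positive, $\tau(1)$ and $\tau(3)$ are positive, $\tau(2)$ is negative, and equations (1) hold. Each $r_i$ is absolutely summable with sum 1.*
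2. *From $e$ one can compute a positive rational probability vector $\iota_e$ such that the series generated by $(\iota_e,\mu,\tau)$ takes a negative value if $e\in H$, and is a stochastic language with support $\Sigma^*$ if $e\notin H$.*

*In particular, the set of rational probability vectors $\iota$ for which $(\iota,\mu,\tau)$ generates a stochastic language is $\Pi^0_1$-complete.*

*Proof.* For $y\in\mathbb R^2$ put $\nu(y)=(y_1^2,\ y_1y_2,\ y_2^2)^{\mathsf T}$. If $C_x=\begin{pmatrix}a&b\\c&d\end{pmatrix}$, then $\nu(C_xy)=S_x\nu(y)$ for the positive matrix
$$S_x=\begin{pmatrix}a^2&2ab&b^2\\ac&ad+bc&bd\\c^2&2cd&d^2\end{pmatrix}.$$
Extend $x\mapsto S_x$ to a morphism. By Proposition 3, the second coordinate of $S_w\nu(\xi)$ is negative if the mirror image of $w$ is a run, and positive otherwise.

We now normalize. Let $M=\sum_xS_x$ have spectral radius $\rho$. By Perron's theorem, $M^n/\rho^n$ converges to $R\lambda$, where $R$ is a positive column and $\lambda$ is a positive row with $\lambda M=\rho\lambda$.

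The first coordinate of $M^n\nu(y)$ is a sum of squares, so $\lambda\nu(y)\ge0$ for every $y$. The word $a_0$ is not a run, so $\nu(C_{a_0}\xi)$ has positive coordinates. Hence
$$\rho\,\lambda\nu(\xi)=\sum_x\lambda\nu(C_x\xi)>0.$$
Thus $M^n\nu(\xi)/\rho^n$ tends to a positive vector. As $\theta$ increases to $1/\rho$, all coordinates of
$$\sigma=\sum_{n\ge0}\theta^nM^n\nu(\xi)=(I-\theta M)^{-1}\nu(\xi)$$
therefore tend to $+\infty$. Fix a rational $\theta\in(0,1/\rho)$ for which $\sigma$ is positive, and put
$$\mu(x)[i,j]=\theta\,S_x[i,j]\,\frac{\sigma_j}{\sigma_i},\qquad\tau(i)=\frac{\nu(\xi)_i}{\sigma_i}.$$

The signs are as stated, since $\xi_1\xi_2<0$. The relation $\sigma=\nu(\xi)+\theta M\sigma$ gives (1). We have $r_i(w)=\theta^{|w|}(S_w\nu(\xi))_i/\sigma_i$. This series is absolutely summable because $\theta\rho<1$, and its sum is 1. This proves the first property.

Let $u$ be the mirror image of $u_e$, and let $\iota_e$ be the second row of $\mu(u)$ divided by its sum. The automaton $(\iota_e,\mu,\tau)$ generates the residual
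$$w\longmapsto\frac{r_2(uw)}{r_2(u\Sigma^*)},$$
whose denominator is positive. This series has sum 1 and never vanishes. It takes a negative value exactly when some run ends with $u_e$. By Proposition 2, this happens exactly when $e\in H$.

Finally, for every probability vector $\iota$ the sum of the series is 1, and nonnegativity is a $\Pi^0_1$ condition. ∎

Taking $\theta$ close to $1/\rho$ makes the one negative parameter as close to 0 as we wish.

Example 1 of [DE06] describes the stochastic languages in a two-dimensional stable space, which form a segment. Theorem 1 shows that in dimension three they can form a plane convex set whose rational points are not recursively enumerable.

The enumeration argument of [DE06] now gives a sharper conclusion.

**Theorem 2.** *Let $\mathcal A$ be a recursively enumerable set of MA over $\mathbb Q$ on a ten-letter alphabet, with any numbers of states, all of which generate stochastic languages. From an index of $\mathcal A$ one can compute a three-state MA which generates a stochastic language with full support and is equivalent to no member of $\mathcal A$.*

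*Proof.* Consider the set of $n$ such that $(\iota_n,\mu,\tau)$ is equivalent to a member of $\mathcal A$. Equivalence is decidable, so this set is $E_e$ for an index $e$ which we can compute. By Theorem 1 it is disjoint from $H$.

If $e$ belonged to $E_e$, it would belong to $H$, which is impossible. So $e\notin E_e$ and $e\notin H$. The automaton $(\iota_e,\mu,\tau)$ is as required. ∎

An *acceptor PA* has a stochastic matrix for each letter, an initial distribution and one accepting state. We pass to acceptors by the method of Turakainen [Tur69], in a form close to that of [Rot24].

**Corollary 1.** *There are ten fixed positive doubly stochastic rational $4\times4$ matrices such that, with state 1 accepting, it is undecidable for a given rational initial distribution whether some word is accepted with probability $>1/4$. The same holds for $\ge1/4$.*

*Proof.* Let $\mathbf 1\in\mathbb Q^4$ be the all-ones column, let $\mathbf e_1$ be the first unit column, and put $J=\mathbf 1\mathbf 1^{\mathsf T}/4$. Choose an isomorphism $\Phi$ from $\mathbb Q^3$ onto the vectors of sum zero, with $\Phi\tau=\mathbf e_1-\mathbf 1/4$. Let $\Psi$ satisfy $\Psi\Phi=I$ and $\Psi\mathbf 1=0$.

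For small rational $\eta,\eta_e>0$, the matrices $D_x=J+\eta\,\Phi\mu(x)\Psi$ are positive and doubly stochastic, and $\iota'_e=\mathbf 1^{\mathsf T}/4-\eta_e\iota_e\Psi$ is a probability vector. From $J\Phi=0$, $\Psi J=0$ and $\Psi\mathbf e_1=\tau$ we get
$$\iota'_eD_w\mathbf e_1=\tfrac14-\eta_e\,\eta^{|w|}\,\iota_e\mu(w)\tau.$$
By Theorem 1, this never equals $1/4$, and it exceeds $1/4$ for some $w$ exactly when $e\in H$. ∎

### 5.2 The problem is polynomial with two states

The matching positive result uses the standard method of invariant cones.

**Theorem 3.** *One can decide in polynomial time whether an MA over $\mathbb Q$ with at most two states generates a stochastic language. The alphabet is part of the input.*

*Proof.* We may assume that there are two states. The condition on the sum can be checked in polynomial time, so it remains to decide nonnegativity.

The series is nonnegative if and only if there is a closed convex cone $\mathcal C\subseteq\mathbb R^2$ such that
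$$\tau\in\mathcal C,\qquad\mu(x)\mathcal C\subseteq\mathcal C\ \text{ for all }x,\qquad\iota y\ge0\ \text{ for all }y\in\mathcal C.$$
Such a cone contains every $\mu(w)\tau$, which gives one direction. For the other, take the closed cone generated by these vectors.

A closed convex cone in the plane is a point, a ray, a line, a sector, a half-plane or the plane. In each case it is generated by three vectors $y_1,y_2,y_3$, and the last two conditions need only be checked on these. By quantifier elimination, membership in the cone they generate is expressed by one fixed quantifier-free formula.

Nonnegativity is therefore expressed by an existential sentence with six real variables and $O(|\Sigma|)$ polynomials of bounded degree. Existential sentences over the reals with a fixed number of variables and bounded degree are decidable in polynomial time [Ren92]. ∎

## 6 Conclusion

The number of states needed for the undecidability theorem of [DE06] is exactly three. The same threshold applies to their non-enumerability theorem, since the two-state MA which generate stochastic languages form a recursive set. For grammatical inference, this means that a sound method for certifying hypotheses must fail on some correct three-state hypothesis, even one which differs from a PA only by the sign of a single termination weight.

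We have not determined the least size of the alphabet. Over one letter, nonnegativity is decidable up to five states [OW14]. Our construction leaves open the three-state problem over two to nine letters, and it does not improve the known bounds for those alphabets. It also leaves open the strict cut-point problem for acceptors with three states.

## References

[BC03] V. D. Blondel and V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 36(3):231–245, 2003.

[Cla81] V. Claus. The (n,k)-bounded emptiness-problem for probabilistic acceptors and related problems. *Acta Informatica*, 16:139–160, 1981.

[DE06] F. Denis and Y. Esposito. Rational stochastic languages. arXiv:cs/0602093, 2006.

[DEH06] F. Denis, Y. Esposito, and A. Habrard. Learning rational stochastic languages. arXiv:cs/0602062, 2006.

[Hir07] M. Hirvensalo. Improved undecidability results on the emptiness problem of probabilistic and quantum cut-point languages. In *SOFSEM 2007*, LNCS 4362. Springer, 2007.

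[OW14] J. Ouaknine and J. Worrell. Positivity problems for low-order linear recurrence sequences. In *SODA 2014*, pages 366–379.

[QSDL26] T. Quartz, I. O. Shevchenko, H. De Sterck, and J. Liu. Mortality is undecidable for 2×2 integer matrices. arXiv:2611.06562, 2026.

[Ren92] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 13(3):255–299, 1992.

[Rot24] G. Rote. Probabilistic finite automaton emptiness is undecidable for a fixed automaton. arXiv:2412.05198, 2024.

[Tur69] P. Turakainen. Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society*, 21:303–309, 1969.
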